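# The complexity of the rescaled Chen–Harker–Kanzow direction for LCP from an arbitrary strictly feasible point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Burke obtained a polynomial interior point method for the monotone linear complementarity problem by rescaling the Newton direction of Chen–Harker–Kanzow smoothing. Their method starts near the central path. We show that this hypothesis cannot be removed. There are problems and strictly feasible starting points, of bit size polynomial in the dimension $n$, from which every sequence of steps along the rescaled direction that stays in the positive orthant needs $2^{\Omega(n)}$ steps to halve the gap $x^Ty$. The step lengths and smoothing parameters are arbitrary. Let $\Gamma$ be the ratio of the largest to the smallest initial product $x_iy_i$. We prove that $O(n^3\Gamma^{1/3}\ln^2(2\Gamma))$ such steps always suffice, and that $\Gamma^{1/3}/n^6$ are necessary on a family with $n=\Theta(\ln^2\Gamma)$. If the smoothing parameter must be at least $x^Ty/(2n^2)$, the sharp exponent is $1/2$ instead of $1/3$.

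**Key words.** linear complementarity – smoothing – rescaled Newton direction – lower bound – interior point method

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ be positive semi-definite, not necessarily symmetric, and let $q\in\mathbb R^n$. The *monotone linear complementarity problem* is

**LCP:** Find $(x,y)$ such that
$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1}$$

We determine how the complexity of the rescaled Newton direction of Xu and Burke [15] depends on the centrality of a strictly feasible starting point. For the standard Newton direction this dependence is logarithmic. For the rescaled direction it turns out to be a cube root.

Call $(x,y)$ *strictly feasible* if $y=Mx+q$ and $x,y>0$. At such a point put $w_i=x_iy_i$. The directions considered here are the unique solutions of systems of the form
$$\Delta y=M\Delta x,\qquad y_i\Delta x_i+x_i\Delta y_i=g_i\quad(i=1,\dots,n). \tag{2}$$
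The standard direction has $g_i=\mu-w_i$. The smoothing methods of Chen and Harker [4] and Kanzow [8] are built instead on the functions
$$\upsilon_\mu(a,b)=\frac{a+b}2-\sqrt{\frac{(a-b)^2}4+\mu},\qquad \psi_\mu(a,b)=\frac{a+b}{\sqrt2}-\sqrt{\frac{a^2+b^2}2+\mu}.$$
Xu and Burke simplified the Jacobians of these functions by an identity that holds on the central path. At a strictly feasible point the resulting *rescaled direction* is (2) with $g_i=g_\mu(x_i,y_i)$, where
$$g_\mu(a,b)=\frac{2(a+b)(\mu-ab)}{(a+b)+\sqrt{(a+b)^2+c(\mu-ab)}}. \tag{3}$$
Here $c=2$ for $\psi_\mu$ and $c=4$ for $\upsilon_\mu$; see [15, (11)–(13) and Remark 3]. They proved an $O(\sqrt nL)$ iteration bound, $L$ being the input length, for feasible starting points in the neighborhood
$$\|w-\mu e\|\le\beta\mu. \tag{4}$$
One may take $\beta=0.09$, and we fix this value.

In (4) the rescaled and standard right-hand sides agree to first order. The standard direction does not need (4). Define the *spread* of the starting point by
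$$\Gamma=\frac{\max_i w_i^0}{\min_i w_i^0}.$$
From any strictly feasible point, the potential reduction method of Kojima, Mizuno and Yoshise [9] reduces the gap by a factor $\varepsilon$ in $O(n\ln(2\Gamma)+\sqrt n\ln(1/\varepsilon))$ steps. Xu and Burke end their paper by placing their method in the framework of Mizuno [11], and they suggest studying its relation to potential reduction. It is therefore natural to ask whether some choice of parameters gives the rescaled direction a comparable bound.

We allow every choice. A *rescaled sequence* is a sequence of strictly feasible points
$$(x^{k+1},y^{k+1})=(x^k,y^k)+\alpha_k(\Delta x^k,\Delta y^k),$$
where $\alpha_k\in\mathbb R$ and the direction is given by (2) and (3) for some $\mu_k\ge0$ and $c_k\in\{2,4\}$. No neighborhood or merit function is imposed. Long-step and potential reduction methods usually take $\mu_k$ proportional to the average product, so we also consider the subclass in which
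$$\mu_k\ge\frac{(x^k)^Ty^k}{2n^2}\quad\text{for all }k. \tag{5}$$

The answer is negative. On explicit problems of polynomial bit size, every rescaled sequence from the given start needs $2^{\Omega(n)}$ steps to halve the gap. Moreover, the infimum of the exponents $s$ for which $\mathrm{poly}(n)\,\Gamma^s$ steps always suffice to halve it is exactly $1/3$. Under (5) it is exactly $1/2$. These facts are surprising because (3) always lies between the standard right-hand side and that of Darvay [6], and both of those directions reach (4) in $\mathrm{poly}(n,\ln\Gamma)$ steps.

We know of no earlier bound for the rescaled direction far from the central path. For non-interior smoothing methods, Burke and Xu [3] gave bounds involving condition numbers, and Hotta, Inaba and Yoshise [7] gave a bound polynomial in $1/\varepsilon$. Dai, Diao, Liu and Zhang [5] recently proved a polynomial bound for symmetric cone programming. Those methods do not use the rescaling.

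Among lower bounds for interior point methods, that of Todd and Ye [14] is polynomial in $n$. Those of [1,2] are exponential in $n$, but they assume that the iterates follow the central path, and their data have exponential bit size. Closest in spirit is the work of Megiddo and Shub [10], who showed that interior trajectories started near the boundary can imitate exponentially long simplex paths. Our examples are assembled from the triangular matrix of Murty [12], which we use to compose tent maps. This is a familiar way to produce exponentially many oscillations; see, e.g., [13]. The main new ingredient is a bound on the sum of the *squared* displacements of certain variables along any rescaled sequence. It is this bound that yields the sharp exponents.

Section 2 collects properties of the direction. Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Section 5 discusses the scope of the results.

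Throughout, $e$ is the vector of ones, $\|\cdot\|$ is the Euclidean norm, and $s_\pm=\max\{\pm s,0\}$. We write
$$u_i=x_i+y_i,\qquad z_i=x_i-y_i,\qquad \rho_i=z_i/u_i,$$
so that $4w_i=u_i^2-z_i^2$ and $|\rho_i|<1$ at a strictly feasible point. The prefix $\delta$ denotes the change of a quantity in one step, with the step length included.

## 2. The rescaled directions away from the central path

We begin with estimates for (3) that hold on the whole positive orthant.

**Lemma 1.** *Let $a,b>0$, $\mu\ge0$ and $c\in\{2,4\}$, and put $u=a+b$ and $w=ab$. Then $g_\mu(a,b)=\lambda(\mu-w)$, where*
$$\lambda\ \text{ lies between }\ 1\ \text{ and }\ \frac{2\sqrt w}{\sqrt w+\sqrt\mu}. \tag{6}$$
*Consequently*
$$2\sqrt w\,(\sqrt\mu-\sqrt w)\le g_\mu(a,b)\le\mu-w. \tag{7}$$
*Furthermore,*
$$\lambda\ge\frac{u}{u+\sqrt\mu}\qquad\text{and}\qquad |g_\mu(a,b)|\le\tfrac32\,u\max\{\sqrt\mu,u\}. \tag{8}$$

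*Remark 1.* The left side of (7) is Darvay's right-hand side [6]. It is attained when $c=4$ and $a=b$. The right side is approached when $a/b\to\infty$ with $ab$ fixed. So two pairs with the same small product can be pushed toward $\mu$ with very different strengths. The examples of Section 4 exploit this.

*Proof.* By (3) we may take $\lambda=2/(1+\sqrt{1+\kappa(\mu-w)})$ with $\kappa=c/u^2\in(0,1/w]$. This expression is monotone in $\kappa$, and its values at $\kappa=0$ and $\kappa=1/w$ give (6). Hence $g_\mu$ lies between the two sides of (7). The right side minus the left side is $(\sqrt\mu-\sqrt w)^2$, so (7) follows.

The first part of (8) follows from $\sqrt{u^2+c(\mu-w)}\le u+2\sqrt\mu$. If $\mu>w$, the denominator in (3) is at least $\sqrt{2(\mu-w)}$, so $0\le g_\mu\le u\sqrt{2\mu}$. If $\mu\le w$, then $|g_\mu|\le2w\le u^2/2$. □

The next lemma describes one step. Its first part is standard.

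**Lemma 2.** *Let $(x,y)$ be strictly feasible, take a step of length $\alpha$ along the solution of (2), and put $P=\sum_i g_i^2/w_i$. Then*
$$\delta w_i=\alpha g_i+\alpha^2\Delta x_i\Delta y_i,\qquad \sum_i(\Delta x_i\Delta y_i)_-\le\sum_i(\Delta x_i\Delta y_i)_+\le\frac P4. \tag{9}$$
*With $\pi_i=2\alpha g_i/u_i$ we also have*
$$\delta u_i=\rho_i\,\delta z_i+\pi_i, \tag{10}$$
$$4\,\delta w_i=2u_i\pi_i+(\delta u_i)^2-(\delta z_i)^2. \tag{11}$$
*For the rescaled direction,*
$$|\pi_i|\le3|\alpha|\max\{\sqrt\mu,u_i\}. \tag{12}$$

*Proof.* The identity in (9) is immediate. The inequalities follow from $\Delta x^T\Delta y\ge0$ and $4w_i\Delta x_i\Delta y_i\le g_i^2$. Next,
$$u_i\delta u_i-z_i\delta z_i=2(y_i\delta x_i+x_i\delta y_i)=2\alpha g_i.$$
This is (10), and with $4w_i=u_i^2-z_i^2$ it gives (11). Finally, (12) follows from (8). □

## 3. The algorithm

The algorithm holds $\mu$ fixed until (4) is reached, and then runs the method of [15]. For that last stage we use the feasible case of [15, Theorem 1 and Remarks 5 and 6], which says the following. There is a $\gamma\in(0,1)$, depending only on $n$ and $c$, with $1/\gamma=O(\sqrt n)$, such that a full rescaled step from a strictly feasible point satisfying (4) gives a strictly feasible point satisfying (4) with $(1-\gamma)\mu$ in place of $\mu$.

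**Algorithm 1.** Let $(x^0,y^0)$ be strictly feasible, let $c\in\{2,4\}$, and choose $\mu\in[\min_iw^0_i,\max_iw_i^0]$. Put
$$\Gamma_1=\frac{\mu}{\min_iw_i^0},\qquad \Gamma_2=\frac{\max_iw_i^0}{\mu},\qquad H=2\Gamma_2,\qquad \eta=\frac1{2n\ln(4\Gamma)}.$$
Divide $x^0$, $y^0$ and $q$ by $\sqrt\mu$, so that $\mu=1$. All steps are along the rescaled direction.

*Stage 1.* While $\omega:=\min_iw_i<1/4$, take the step length
$$\alpha=\min\Big\{\frac{\eta\omega D}{P},\frac1{2D}\Big\},\qquad\text{where } D=\sum_i\frac{(g_i)_+}{w_i}.$$

*Stage 2.* While $\|w-e\|>\beta$, take the step length $\alpha=\beta/(8nH)$.

*Stage 3.* Take full steps, replacing $\mu$ by $(1-\gamma)\mu$ after each one.

*Remark 2.* The normalization is only a convenience, since $g_\mu(a,b)=\mu\,g_1(a/\sqrt\mu,b/\sqrt\mu)$. Theorem 1 is stated in the original units.

**Theorem 1.** *Algorithm 1 generates a rescaled sequence, and Stages 1 and 2 together take*
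$$O\big(n^2(\sqrt{\Gamma_1}+n\Gamma_2)\ln^2(2\Gamma)\big) \tag{13}$$
*steps. For $0<\varepsilon<1$, the gap falls below $\varepsilon\,(x^0)^Ty^0$ within the following numbers of steps.*

*(a) If $\mu=(\min_iw_i^0)^{1/3}(\max_iw_i^0)^{2/3}$, the number is $O\big(n^3\Gamma^{1/3}\ln^2(2\Gamma)+\sqrt n\ln(1/\varepsilon)\big)$.*

*(b) If $\mu=\max_iw_i^0$, the number is $O\big(n^3\Gamma^{1/2}\ln^2(2\Gamma)+\sqrt n\ln(1/\varepsilon)\big)$, and (5) holds.*

*Proof.* A prime denotes the value after a step. If $0\le\alpha\le1$, then (7) gives $y_ix_i'+x_iy_i'=2w_i+\alpha g_i>0$. So the new point is strictly feasible as soon as $w'>0$.

*Stage 1.* Apply (7) at an index where $w_i=\omega$. This gives
$$D\ge\frac{2(1-\sqrt\omega)}{\sqrt\omega}\ge\frac1{\sqrt\omega}>2. \tag{14}$$
Put $G=\alpha D$. Then $\alpha\le1/4$, $G\le1/2$ and $\alpha^2P\le\eta\omega G$. By (6), the number $w_i+\alpha g_i$ lies between $w_i$ and $1$. Writing $\bar w_i=\min\{w_i,1\}$, we obtain from (9)
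$$\bar w_i'\ge\bar w_i(1+r_i-s_i),\qquad r_i=\frac{\alpha(g_i)_+}{w_i},\quad s_i=\frac{\alpha^2(\Delta x_i\Delta y_i)_-}{\bar w_i}.$$
Here $\sum r_i=G\le1/2$, and $\sum s_i\le\eta G/4\le1/16$ because $\eta\le1/2$. Thus $w'>0$ and
$$\ln\bar w_i'-\ln\bar w_i\ge\ln(1+r_i)+\ln(1-s_i)\ge\tfrac12r_i-2s_i. \tag{15}$$

It follows that the nonnegative function $-\sum_i\ln\bar w_i$ decreases by at least $G/2-\eta G/2\ge G/4$. Its initial value is at most $n\ln\Gamma$. Summing over the steps of Stage 1 gives
$$\sum G\le4n\ln\Gamma\le 2/\eta. \tag{16}$$

By (15) and (16), the total decrease of any $\ln\bar w_i$ is at most $\eta\sum G/2\le1$. By (9), the total increase of any $\max\{w_i,1\}$ is at most $\eta\sum G/4\le1/2$. Therefore, throughout Stage 1 and at its end,
$$\frac1{3\Gamma_1}\le w_i\le H.$$

By (7), we have $0\le g_i\le1$ if $w_i\le1$, and $|g_i|\le2w_i$ otherwise. Hence $P\le D+4nH$, and (14) yields
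$$\frac{P}{\omega D^2}\le\frac1{\omega D}+4nH\le2\sqrt{\Gamma_1}+4nH. \tag{17}$$
So every step has $G\ge\eta/(2\sqrt{\Gamma_1}+4nH)$. By (16), there are at most $2\eta^{-2}(2\sqrt{\Gamma_1}+4nH)$ steps.

*Stage 2.* Suppose that $1/4\le w_i\le H$ for all $i$, as is true when the stage begins. Then $P\le4nH$, and (6) gives $g_i=\lambda_i(1-w_i)$ with $2/3\le\lambda_i\le2$. By (9),
$$w_i'-1=(1-\alpha\lambda_i)(w_i-1)+\xi_i,\qquad \|\xi\|\le\alpha^2P/2\le\alpha\beta/4.$$
Since $H\ge2$, the bounds $1/4\le w_i\le H$ are preserved. While $\|w-e\|>\beta$ we also have $\|w'-e\|\le(1-\alpha/3)\|w-e\|$. Thus Stage 2 takes $O(nH\ln(nH))$ steps, and (13) follows.

*Stage 3.* After $k$ steps of this stage the gap is at most $2n(1-\gamma)^k\mu$, where $\mu\le(x^0)^Ty^0$ is the initial parameter. So $O(\sqrt n\ln(2n/\varepsilon))$ steps suffice.

In case (a) we have $\sqrt{\Gamma_1}=\Gamma_2=\Gamma^{1/3}$. In case (b) we have $\Gamma_1=\Gamma$ and $H=2$. Then $w_i^k\le2\mu_k$ in all three stages, which implies (5). □

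*Remark 3.* The analysis of Stages 1 and 2 uses only (6) and (7), so it also applies to the two extreme directions in (7). For the standard direction, $\omega D\ge3/4$. For Darvay's direction, $P\le4nH$. In both cases the left side of (17) is at most $2+4nH$. With $\mu=\max_iw_i^0$, either direction therefore reaches (4) in $O(n^3\ln^2(2\Gamma))$ steps.

## 4. The lower bounds

The powers of $\Gamma$ in Theorem 1 cannot be lowered.

**Theorem 2.** *For each of (a), (b) and (c) below, and for infinitely many $n$, there are a monotone LCP of dimension $n$ and a strictly feasible point $(x^0,y^0)$, with rational entries of $O(n)$ bits each, for which the inequality*
$$(x^k)^Ty^k\ge\tfrac12(x^0)^Ty^0$$
*holds in the stated range.*

*(a) It holds for every rescaled sequence from $(x^0,y^0)$ and all $k\le2^{n/25}$.*

*(b) It holds for every rescaled sequence from $(x^0,y^0)$ and all $k\le\Gamma^{1/3}/n^6$. Here $\Gamma=2^{\Theta(\sqrt n)}$.*

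*(c) It holds for every rescaled sequence from $(x^0,y^0)$ that satisfies (5), and all $k\le\Gamma^{1/2}/n^7$. Here $\Gamma=2^{\Theta(\sqrt n)}$.*

*Remark 4.* The following outline ignores logarithmic factors. Two very unbalanced pairs, the *drivers*, have products $N^2$ and $N^6$, while certain other pairs have products of order one. For every $\mu$, one driver moves $N$ times faster than the small products are replenished. When that driver moves by $h$, the small products lose $h^2$ in total through the second-order term of the step. Since they must stay positive, $\sum h_k^2\lesssim1+\sum h_k/N$. Moving a driver through a distance $N$ therefore takes about $N^2=\Gamma^{1/3}$ steps.

### The examples

Let $m$ be a large even integer. We use two sets of parameters:
$$\text{(I)}\quad (p,B,Q)=(m+1,\ m^4,\ 2m+2),\qquad\qquad \text{(II)}\quad (p,B,Q)=(3,\ 8^m,\ 3\cdot2^m).$$
Put
$$N=2^mB,\qquad \ell=8m,\qquad n=2+2p\ell,\qquad K=4^m/m^3,$$
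and let $T$ be either $N^3$ or $2nN^2$. In both cases $p$ is odd, and for all sufficiently large $m$,
$$m\ge9,\qquad B\ge384\,mQ^2,\qquad B\ge432\,pn,\qquad m^3\ge\max\{7n,(216p)^2\}. \tag{18}$$
We assume (18) from now on. Define
$$a_i=2^{-i}N\quad(1\le i\le m),\qquad a_i=2B\,(8/9)^{i-m-1}\quad(m<i\le\ell).$$
Then $a_m=B$. Since $(8/9)^6<1/2$ and $m\ge9$, we also have $a_{\ell-2}\le2^{-m}B$.

The problem consists of two independent *blocks*, one for $\tau=N$ and one for $\tau=T$. Each block contains a *driver* $(x_0,y_0)$, with the equation
$$y_0=N^2x_0.$$
We put $t=Nx_0$, so that $y_0=Nt$ and $w_0=t^2$. The block also contains $p$ *chains*, numbered $j=0,\dots,p-1$. Chain $j$ consists of $\ell$ pairs $(x_i,y_i)$, with the equations
$$z_1=\frac{t-\tau+ja_1}{p},\qquad z_{i+1}=a_i-u_i\quad(1\le i<\ell). \tag{19}$$
We suppress the block and chain indices. The pairs with $1\le i\le m$ form the *head* of the chain, and the others form its *tail*. Let $E$ be the sum of the products $w_i$ over all $2p$ tails.

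Solving (19) for $y$ gives
$$y_i=x_i+2(x_1+\dots+x_{i-1})-\frac Np\,x_0+\text{constant}.$$
So the equations have the form $y=Mx+q$, and each chain carries a copy of Murty's matrix [12]. Let $S_j$ be the sum of the $x_i$ in chain $j$. The contribution of a block to $x^TMx$ is
$$t^2+\sum_j\Big(S_j^2-\frac{tS_j}p\Big)\ge t^2\Big(1-\frac1{4p}\Big)\ge0.$$
Hence the problem is monotone.

The starting point is defined by $t=\tau$ in each block and, recursively along each chain, by $u_i=|z_i|+2$. Thus $\min\{x_i,y_i\}=1$ and $w_i=|z_i|+1$ in every chain, and the point is strictly feasible. All entries of $M,q,x^0,y^0$ have magnitude $2^{O(m)}$ and denominators dividing $9^{7m}p$.

At this point, induction gives $|z_i|\le2a_i+2(i-1)$ in the head. It then gives $|z_{m+1}|\le B+2m\le2B$, and $|z_i|\le2B+14m$ in the tail. Therefore
$$1\le w_i^0\le3a_i\ \text{ in heads},\qquad 1\le w_i^0\le3B\ \text{ in tails},\qquad 4E^0\le12nB\le3B^2. \tag{20}$$
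The drivers have products $N^2$ and $T^2$. Consequently
$$N^2\le\Gamma\le T^2,\qquad (x^0)^Ty^0\le T^2+2N^2\le\tfrac32T^2. \tag{21}$$

Call a strictly feasible point *confined* if
$$|t-\tau|\le N/2\ \text{ in both blocks},\qquad w_i\le12a_i\ \text{ in all heads},\qquad E\le B^2.$$
The starting point is confined. Every confined point satisfies
$$x^Ty\ge(T-N/2)^2\ge\tfrac34T^2\ge\tfrac12(x^0)^Ty^0. \tag{22}$$
We shall show that the first $K$ iterates are confined.

### Estimates at a confined point

By (10), a head transmits the motion of its driver with the factor $\prod|\rho_i|$, up to the terms $\pi_i$. This factor can vanish in any one chain. The offsets in (19) prevent it from being small in all chains at once.

**Lemma 3.** *At a confined point the following hold.*

*(i) In every chain, $u_i\le3a_i$ in the head, $|z_{m+1}|\le2B$, and $u_i\le3B$ in the tail.*

*(ii) Each block contains a chain with $\prod_{i=1}^m|\rho_i|\ge3/4$.*

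*Proof.* (i) By (19), $|z_1|\le a_1$. Suppose that $i\le m$ and $|z_i|\le A:=2a_i+12(i-1)$. Then
$$u_i^2=z_i^2+4w_i\le A^2+48a_i\le(A+12)^2.$$
Hence $u_i\le2a_i+12i\le3a_i$ and $|z_{i+1}|\le a_i+12i$. For $i<m$ this continues the induction, because $a_i=2a_{i+1}$. For $i=m$ it gives $|z_{m+1}|\le2B$.

In the tail, $|z_{i+1}|\le\max\{2B,u_i\}$. Induction then gives $u_i^2\le4B^2+4(w_{m+1}+\dots+w_i)\le8B^2$.

(ii) In each chain of the block define $\zeta_1=z_1$ and $\zeta_{i+1}=a_i-|\zeta_i|$. For any real $z,o$ and $a>0$,
$$|a-\operatorname{dist}(z,o+4a\mathbb Z)|=\operatorname{dist}(z,o+a+2a\mathbb Z).$$
It follows by induction that
$$|\zeta_i|=\operatorname{dist}\big(z_1,\ a_1+\dots+a_{i-1}+4a_i\mathbb Z\big)\qquad(1\le i\le m). \tag{23}$$
We claim that some chain satisfies
$$|\zeta_i|\ge a_i/Q\qquad(1\le i\le m). \tag{24}$$

For $i\le m$, the values of $z_1$ in chains $j\ne j'$ differ by $a_i(j-j')2^{i-1}/p$. Since $p$ is odd and $0<|j-j'|<p$, this difference is at distance at least $a_i/p$ from $a_i\mathbb Z$.

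In case (I), it follows from (23) that for each $i$ at most one chain has $|\zeta_i|<a_i/(2p)$. Since $p>m$ and $Q=2p$, some chain satisfies (24).

In case (II), taking $i=m$ shows that at most one chain has $\operatorname{dist}(z_1,B\mathbb Z)<B/6$. All the sets in (23) lie in $B\mathbb Z$. So any other chain has $|\zeta_i|\ge B/6\ge a_i/Q$ for all $i\le m$. This proves the claim.

In a chain satisfying (24) we show by induction that $|z_i-\zeta_i|\le48Q(i-1)$ for $i\le m$. If this holds for $i$, then (18) and (24) give $|z_i|\ge a_i/(2Q)$. Hence
$$0\le u_i-|z_i|=\frac{4w_i}{u_i+|z_i|}\le\frac{24a_i}{|z_i|}\le48Q.$$
Since $z_{i+1}-\zeta_{i+1}=|\zeta_i|-u_i$, the induction continues. The same estimates give
$$1-|\rho_i|=\frac{u_i-|z_i|}{u_i}\le\frac{96Q^2}{a_i}\le\frac1{4m},$$
and (ii) follows. □

In the next three lemmas we consider one step along the rescaled direction, from a confined point to a strictly feasible point, and we assume that
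$$T=N^3\qquad\text{or}\qquad\mu\ge N^4. \tag{25}$$
Let $h$ be the larger of the two values of $|\delta t|$, and put
$$\sigma=18h/N.$$

**Lemma 4.** *In every chain, $|\pi_i|\le\sigma$ for $1\le i\le\ell$.*

*Proof.* Put $\nu=\max\{\sqrt\mu,N^2\}$. By Lemma 3, $u_i\le3N/2\le\nu$, so (12) gives $|\pi_i|\le3|\alpha|\nu$. For a driver, (2) reads $\delta t=\alpha g_0/(2t)$, where $g_0=g_\mu(x_0,y_0)$. It therefore suffices to find a driver with $|g_0|/(2t)\ge N\nu/6$.

Suppose that $\sqrt\mu\ge N^2$, and take the driver with $\tau=N$. Then $t\le3\sqrt\mu/(2N)$, so $\mu-t^2\ge5\mu/6$. Since $u_0\ge Nt$, the first part of (8) gives
$$\frac{g_0}{2t}\ge\frac{\mu-t^2}{2(t+\sqrt\mu/N)}\ge\frac{N\sqrt\mu}6.$$

Suppose instead that $\sqrt\mu<N^2$. Then $T=N^3$ by (25), and we take the driver with $\tau=T$. It has $t\ge N^3/2$, and (7) gives
$$\frac{|g_0|}{2t}\ge\frac{t^2-\mu}{2t}\ge\frac{N^3}4-N\ge\frac{N^3}6.\qquad□$$

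By (10), (19) and Lemma 4, every chain satisfies
$$\delta z_1=\frac{\delta t}p,\qquad \delta z_{i+1}=-\delta u_i,\qquad |\delta u_i-\rho_i\,\delta z_i|\le\sigma. \tag{26}$$
We now show that a tail damps every displacement that is not very small.

**Lemma 5.** *In every chain,*
$$|\delta u_\ell|\le\max\big\{\tfrac34|\delta z_{m+1}|,\ 2^{1-m}B\big\}+7m\sigma.$$

*Proof.* The tail has $7m$ pairs. If one of them has $|\rho_i|\le3/4$, the bound follows directly from (26).

Otherwise $u_i<\frac43|z_i|$ throughout the tail. Put $U_i=u_i/a_i$. By Lemma 3 and (19),
$$U_{m+1}<\tfrac43,\qquad U_{i+1}<\tfrac43\cdot\tfrac98\,|1-U_i|=\tfrac32|1-U_i|.$$
Hence $0<U_i<3/2$ throughout the tail, and $U_i>1$ implies $U_{i+1}<3/4$. So there is an $i\in\{\ell-2,\ell-1\}$ with $U_i\le1$. For this $i$ we have $\rho_{i+1}\ge0$.

The new point is positive, so $\delta u_i>-u_i$ and $\delta u_{i+1}>-u_{i+1}$. Together with (26) this gives
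$$-2a_i\le-u_{i+1}<\delta u_{i+1}\le-\rho_{i+1}\delta u_i+\sigma\le a_i+\sigma.$$
At most one more application of (26) yields $|\delta u_\ell|\le2a_{\ell-2}+2\sigma\le2^{1-m}B+2\sigma$. □

The damping reduces the products in the tails, as the next lemma shows.

**Lemma 6.** *The step satisfies*
$$4\,\delta E+\frac{h^2}{32p^2}\le7nB^24^{-m}. \tag{27}$$

*Proof.* Sum (11) over one tail. The squares telescope by (26), so
$$4\sum_{i>m}\delta w_i=2\sum_{i>m}u_i\pi_i+(\delta u_\ell)^2-(\delta z_{m+1})^2.$$
Lemma 5 and the inequality $(r+s)^2\le\frac43r^2+4s^2$ give
$$(\delta u_\ell)^2\le\tfrac34(\delta z_{m+1})^2+6B^24^{-m}+4(7m\sigma)^2.$$
Now sum over the $2p$ chains, using $u_i\le3B$ and $|\pi_i|\le\sigma$:
$$4\,\delta E+\frac14\sum_{\text{chains}}(\delta z_{m+1})^2\le6nB\sigma+4n^2\sigma^2+6nB^24^{-m}. \tag{28}$$

Choose a block with $|\delta t|=h$, and in it the chain supplied by Lemma 3(ii). By (26) and (18),
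$$|\delta z_{m+1}|\ge\frac{3h}{4p}-m\sigma\ge\frac h{2p}.$$
So the left side of (28) is at least $4\,\delta E+h^2/(16p^2)$. On the right side, (18) gives
$$6nB\sigma=108\,nh\,2^{-m}\le\frac{h^2}{64p^2}+(432pn)^24^{-m}\le\frac{h^2}{64p^2}+B^24^{-m}$$
and
$$4n^2\sigma^2=\Big(\frac{36nh}N\Big)^2\le\frac{h^2}{64p^2}.$$
Substituting these bounds in (28) proves (27). □

### Proof of Theorem 2

For (a) take the parameters (II) and $T=N^3$. For (b) take (I) and $T=N^3$. For (c) take (I) and $T=2nN^2$. In the last case, (5) and (22) give $\mu_k\ge N^4$ at every confined iterate. So (25) holds at every confined iterate in all three cases.

We prove by induction that the $k$th iterate is confined for all $k\le K$. Suppose that $1\le k\le K$ and that iterates $0,\dots,k-1$ are confined. Let $h_r$ and $\sigma_r$ belong to the step from iterate $r$. Summing (27) and using (18) and (20), we find
$$4E^k+\frac1{32p^2}\sum_{r<k}h_r^2\le3B^2+7nKB^24^{-m}\le4B^2.$$
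Hence $E^k\le B^2$. Since $E^k>0$, we also obtain
$$\sum_{r<k}h_r^2\le(12pB)^2. \tag{29}$$
By the Cauchy–Schwarz inequality and (18),
$$\sum_{r<k}h_r\le12pB\sqrt K\le\frac N{18}.$$
So both drivers satisfy $|t-\tau|\le N/2$ at iterate $k$, and $\sum_{r<k}\sigma_r\le1$.

It remains to bound the products in the heads. In step $r$, (26) and (29) give, for $i\le m$,
$$|\delta z_i|\le h_r/p+m\sigma_r\le13B\le13a_i,\qquad |\delta u_i|\le|\delta z_i|+\sigma_r.$$
By (11) and Lemmas 3 and 4,
$$4\,\delta w_i\le6a_i\sigma_r+26a_i\sigma_r+\sigma_r^2\le36a_i\sigma_r.$$
Thus $w_i^k\le3a_i+9a_i=12a_i$, and iterate $k$ is confined. This completes the induction. By (22), the gap is at least half its initial value for all $k\le K$.

Finally we compare $K$ with the stated bounds. In (a), $n=48m+2$, so $K=4^m/m^3\ge2^{n/25}$ for large $m$. In (b) and (c), $n=\Theta(m^2)$ and $n\ge16m^2$, and (21) gives $\Gamma=2^{\Theta(m)}=2^{\Theta(\sqrt n)}$. Also $N^2=m^{11}K$. By (21), in (b) we have
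$$\Gamma^{1/3}\le N^2\le n^6K,$$
and in (c) we have
$$\Gamma^{1/2}\le2nN^2\le n^7K.\qquad□$$

## 5. Concluding remarks

Theorems 1 and 2 show how far the feasible-start result of [15] extends. The rescaled direction retains a polynomial bound from every strictly feasible point whose spread is polynomial in $n$. For general spreads, no line search, potential function or rule for $\mu$ that keeps the iterates positive gives a bound of the form $\mathrm{poly}(n)\,\Gamma^s$ with $s<1/3$. In particular, the rescaled direction has no analogue of the potential reduction bound of [9] from arbitrary strictly feasible points.

The cause is a lack of scale invariance. The standard direction and Darvay's direction are invariant under $(x_i,y_i)\mapsto(d_ix_i,y_i/d_i)$ with $d_i>0$, but the rescaled direction is not. If the variables are scaled to satisfy $x=y$ before every step, the direction with $c=4$ becomes Darvay's, and Remark 3 applies. Theorem 2 therefore concerns the direction in the given coordinates, with one direction used per step. It does not cover methods that leave the orthant. Nor does it cover methods that discard the given point and restart from a centered infeasible one, as the $O(nL)$ method of [15] may do.

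The examples are asymptotic, and we have not optimized the constants or the powers of $n$. Their matrices are triangular with positive diagonal. We do not know whether the exponents $1/3$ and $1/2$ remain sharp for symmetric matrices, or for the skew-symmetric matrices arising from linear programming.
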